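# The trade-off between auxiliary variables and terms for the sum of generalized polynomial fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A sum of $p$ generalized polynomial ratios is often minimized by adding auxiliary variables and passing to a generalized polynomial program whose optimal value, for each fixed value of the original variables, is the given sum. In this paper we determine the cost of using few auxiliary variables. Suppose that each numerator and denominator has $T$ terms, and that the $2pT$ exponent vectors are linearly independent over the rationals. We prove that, for fixed $p$ and $1\le k<p$, the least number of terms in such a program with $k$ auxiliary variables is of exact order $T^{\lceil p/k\rceil}$. The lower bound allows arbitrary real exponents and any finite number of constraints, and it holds even with one original variable. Hence the $2p$ auxiliary variables used by Shen and Yuan can be reduced to $p$, but in the worst case any further reduction costs at least quadratically many terms.

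**Keywords** Global optimization · Generalized polynomial · Sum of ratios · Equivalent problem · Auxiliary variable · Lower bound

## 1 Introduction

We are concerned with the objective function of the problem

$$
(\mathrm P)\quad\begin{cases}\min & h(x)=\displaystyle\sum_{j=1}^p a_j\frac{n_j(x)}{d_j(x)}\\ \text{s.t.} & g_i(x)\le0,\quad i=1,\ldots,M_0,\\ & x\in X=\{x\mid 0<\underline x_i\le x_i\le\overline x_i,\ i=1,\ldots,N\},\end{cases}
$$

where $\underline x_i<\overline x_i$, the $g_i$ are generalized polynomials, and

$$
n_j(x)=\sum_{t=1}^T b^1_{jt}\,x^{\gamma^1_{jt}},\qquad d_j(x)=\sum_{t=1}^T b^2_{jt}\,x^{\gamma^2_{jt}},\qquad x^\gamma=\prod_{i=1}^N x_i^{\gamma_i}.
$$

The coefficients $a_j,b^1_{jt},b^2_{jt}$ are nonzero reals, the exponent vectors lie in $\mathbb R^N$, and $d_j>0$ on $X$.

Shen and Yuan (2007) solve (P), for positive numerators, by giving each numerator and each denominator a variable of its own. They obtain a generalized polynomial program, relax it term by term, and bisect rectangles of dimension $N+2p$. The number of auxiliary variables fixes the dimension of the search, and the number of terms fixes the work of forming each relaxation. One would like both to be small.

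Auxiliary variables are also the basis of other methods for sums of ratios (for example, see Benson 2002; Zhao and Zhao 2018). Bugarin et al. (2016) discuss the two obvious ways of removing the ratios: one variable for each ratio, or reduction to a common denominator. In our setting the first gives $O(pT)$ terms, and the second gives about $T^p$ terms. It is not evident that nothing better exists, since an auxiliary variable may carry arbitrary real exponents and may be determined implicitly or by minimization.

Lower bounds for equivalent problems are well developed in linear and conic programming (Yannakakis 1991; Gouveia et al. 2013), but they rest on convexity. In algebraic complexity there are lower bounds for sparse multiples of a polynomial (Forbes et al. 2016) and for polynomials in a few sparse polynomials (Agrawal et al. 2016). These do not cover minimization over auxiliary variables. We know of no earlier lower bound for the present problem.

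In this paper we consider equivalent programs that reproduce $h(x)$ for every $x$, as that of Shen and Yuan does. We show that if the exponent vectors are linearly independent over $\mathbb Q$, then every such program with $k$ auxiliary variables, $1\le k<p$, contains a single function with at least $c(p)T^{\lceil p/k\rceil}$ terms. Dividing the ratios into $k$ groups and taking a common denominator in each is therefore optimal, up to a factor depending only on $p$.

Section 2 defines the equivalent problems, gives the upper bound, and describes the local form of an optimal value function. Section 3 proves the lower bound, together with a version for approximate programs when the exponent vectors are independent over $\mathbb R$. Examples are given in Sect. 4, and Sect. 5 contains some concluding remarks.

## 2 Equivalent problems and their local structure

### 2.1 Equivalent generalized polynomial program

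A *program with $k$ auxiliary variables* is a finite list of generalized polynomials $\Phi_0,\ldots,\Phi_M$ in $(x,u)$, where $u\in\mathbb R^k$ and $u>0$. Its *value function* is

$$
f(x)=\min_u\{\Phi_0(x,u)\mid \Phi_i(x,u)\le0,\ i=1,\ldots,M\}.\tag{1}
$$

We require the minimum to be attained for each $x$ in the box considered. The *size* of the program is its total number of terms, and its *width* is the largest number of terms in one $\Phi_i$. Each $\Phi_i$ is counted as having at least one term. Auxiliary variables may be unused, and an equation may be written as two inequalities.

The program is called a *reformulation* of $h$ on a box if $f=h$ there. Appending the constraints $g_i\le0$ to a reformulation on $X$ gives a problem equivalent to (P), so these constraints play no further part. Problem (P1) of Shen and Yuan (2007) arises in this way, with $k=2p$ and size $O(pT)$.

We first record the elementary upper bound.

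**Theorem 1** *For $1\le k\le p$, the function $h$ has a reformulation on $X$ with $k$ auxiliary variables and size at most $6pT^{\lceil p/k\rceil}$.*

*Proof* Let $m=\lceil p/k\rceil$, and divide the ratios into $k$ groups of at most $m$. Write the sum of group $i$ as $N_i/D_i$, where $D_i$ is the product of its denominators. Then $D_i$ has at most $T^m$ terms and $N_i$ has at most $mT^m$. Choose $C$ with $N_i/D_i+C>0$ on $X$ for all $i$. The program

$$
\min\Big\{\sum_{i=1}^k u_i-kC\ \Big|\ N_i(x)+CD_i(x)-u_iD_i(x)\le0,\ i=1,\ldots,k\Big\}
$$

has value $h(x)$ and size at most $k(m+2)T^m+k+1\le6pT^m$. □

The lower bound needs the following assumption, which holds for almost all exponents in every dimension $N\ge1$.

**Assumption 1** The $K=2pT$ vectors $\gamma^1_{jt},\gamma^2_{jt}$ are linearly independent over $\mathbb Q$.

From now on we use the coordinates $y=\ln x$ and $v=\ln u$. A generalized polynomial becomes an *exponential sum*, that is, a linear combination of exponentials of real linear forms. An affine substitution does not increase the number of its terms.

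We call a set or function *definable* if it is definable, with real parameters, in the real field with exponentiation and restricted analytic functions. Value functions are definable, jointly in $y$ and in the coefficients and exponents of a program of bounded size. We use the following standard facts (van den Dries and Miller 1994; van den Dries 1998).

- **(D1)** A definable set splits into finitely many analytic cells, on each of which finitely many given definable functions are analytic and of constant sign. In particular, a definable set without interior is nowhere dense. By Baire's theorem, if countably many definable sets cover an open box, then one of them has interior.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable subset of $\mathbb R^n$ has dimension $n$ exactly when it has interior. A nonempty definable set has dimension zero exactly when it is finite, or equivalently discrete. If all fibres of a definable surjection have dimension $i$, then the dimension of its domain exceeds that of its image by $i$.

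### 2.2 Separation of the terms

Give every term of $h$ its own variable. That is, for $z=(z^1_{jt},z^2_{jt})\in\mathbb R^K$ let

$$
H(z)=\sum_{j=1}^p a_j\frac{\sum_t b^1_{jt}\exp(z^1_{jt})}{\sum_t b^2_{jt}\exp(z^2_{jt})}.
$$

The domain of $H$ is the open set on which all denominators are positive. If the exponent vectors are listed as $\gamma_1,\ldots,\gamma_K$, then $h(\exp y)=H(\gamma_1\cdot y,\ldots,\gamma_K\cdot y)$.

To pass from $h$ to $H$ we use a theorem of Ax (1971, Theorem 3). It states that if $z_1,\ldots,z_r$ are real analytic functions on an open box, and are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\ldots,z_r,\exp z_1,\ldots,\exp z_r)\ge r+\operatorname{rank}(\partial z_l/\partial y_i).\tag{2}
$$

**Lemma 1** *Let Assumption 1 hold and let $S\ge2$. If $h$ has a reformulation on some open box with $k$ auxiliary variables and width at most $S$, then so has $H$.*

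*Proof* Unused variables can be restored at the end. We may therefore take $k$ least among all reformulations of $h$ of width at most $S$ on open boxes. This has the following consequence.

$(*)$ There is no affine equation in $(y,v)$, with nonzero $v$-part, which is satisfied by some minimizer $v$ for every $y$ in an open box.

Indeed, such an equation could be used to eliminate one $v_i$ without changing the value function on that box.

Suppose that the set of minimizers is infinite for all $y$ in an open set. By (D1) and (D3), for some $i$ the set of pairs $(y,v_i)$ with $v$ a minimizer has interior. This contradicts $(*)$ for an equation $v_i=\text{const}$. Hence there is an open box $U$ on which the sets of minimizers are finite and have an analytic selection $v(y)$.

Consider the $\mathbb Q$-span of the forms $\gamma_l\cdot y$, the coordinates of $y$ and $v$, and all linear forms occurring in the $\Phi_i$. By Assumption 1 it has a basis $\lambda_1,\ldots,\lambda_r$ which begins with $\gamma_1\cdot y,\ldots,\gamma_K\cdot y$ and ends with $v_1,\ldots,v_k$. The linear map $\lambda=(\lambda_1,\ldots,\lambda_r)$ is injective. We can write $\Phi_i=\widetilde\Phi_i\circ\lambda$, where $\widetilde\Phi_i$ is an exponential sum on $\mathbb R^r$ with rational exponents and at most $S$ terms. We regard $H$ as a function of the first $K$ coordinates of $\mathbb R^r$.

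Put $z(y)=\lambda(y,v(y))$. By $(*)$, its coordinates are linearly independent over $\mathbb Q$ modulo constants. Its Jacobian has rank $N$, and its coordinates generate a field of transcendence degree at most $N+k$. Thus (2) gives

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\exp z_1(y),\ldots,\exp z_r(y))\ge r-k.\tag{3}
$$

For $z\in\mathbb R^r$ and $\zeta\in\mathbb R^k$ let

$$
\chi_z(\zeta)=\max\big\{\widetilde\Phi_0(z+\lambda(0,\zeta))-\widetilde\Phi_0(z),\ \widetilde\Phi_i(z+\lambda(0,\zeta))\ \ (i=1,\ldots,M)\big\}.
$$

For an integer $\nu\ge1$, let $\Omega_\nu$ consist of the points $z$ in the domain of $H$ such that $\widetilde\Phi_0(z)=H(z)$, $\widetilde\Phi_i(z)\le0$ for $i\ge1$, and, for some $\delta>0$,

$$
\chi_z(\zeta)\ge\delta\|\zeta\|^\nu\quad\text{whenever }\|\zeta\|\le\delta.\tag{4}
$$

The existence of such a $\delta$ is unaffected if each function in the maximum is replaced by its Taylor polynomial of degree $\nu$ in $\zeta$. The Taylor coefficients are linear combinations of monomials in $\exp z$ with rational exponents. By the Tarski–Seidenberg theorem, $\exp(\Omega_\nu)$ is semialgebraic.

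Let $y\in U$. Since $v(y)$ is an isolated minimizer, the continuous semianalytic function $\chi_{z(y)}$ vanishes at $0$ and is positive at all other points near $0$. By the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4), it satisfies (4) for some $\nu$ and $\delta$. By (D1), one $\nu$ serves for all $y$ in an open set. A semialgebraic set has the same dimension as its Zariski closure, so (3) yields $\dim\Omega_\nu\ge r-k$.

Every $z\in\mathbb R^r$ is uniquely of the form $(\theta,0)+\lambda(0,v)$ with $\theta\in\mathbb R^{r-k}$. The first $K$ coordinates of $z$ and $\theta$ agree, so $H(z)=H(\theta)$. Points of $\Omega_\nu$ with the same $\theta$ are feasible and have the same objective value, so by (4) they form a discrete set. By (D3), the image of $\Omega_\nu$ under $z\mapsto\theta$ has interior.

For each $\theta$ in this image, (4) provides a closed box $B\subset\mathbb R^k$ with rational vertices such that

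$$
H(\theta)=\min_{v\in B}\big\{\widetilde\Phi_0((\theta,0)+\lambda(0,v))\ \big|\ \widetilde\Phi_i((\theta,0)+\lambda(0,v))\le0,\ i\ge1\big\}.
$$

By (D1), one $B$ serves for all $\theta$ in an open box. Fix the coordinates of $\theta$ after the first $K$, and express $v\in B$ by constraints with two terms each. This is the required reformulation. □

### 2.3 Local form of a value function

Fix integers $k\ge1$, $S\ge2$ and $L\ge1$. We consider analytic germs at a point $y^*$ of the form

$$
f=E_0+\sum_{i=1}^s E_iB_i+\sum_{i,i'=s+1}^k G_iG_{i'}C_{ii'},\qquad0\le s\le k.\tag{5}
$$

Here $E_0,\ldots,E_s$ are exponential sums with at most $2S$ terms each, and $B_i,G_i,C_{ii'}$ are analytic germs. The $k$ functions $E_1,\ldots,E_s,G_{s+1},\ldots,G_k$ are required to vanish at $y^*$.

Let $\mathcal J$ be the closure of the set of Taylor polynomials of degree $L$ of such germs, written in the variable $y-y^*$. It does not depend on $y^*$. A definable function on an open box is called *admissible* if its Taylor polynomial lies in $\mathcal J$ at every point near which it is analytic. Since $\mathcal J$ is closed, it suffices to check this on a dense set of such points.

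**Lemma 2** *Let $f(y)=\min_{v\in\mathbb R^k}\max_i\Psi_i(y,v)$ on an open box, with the minimum attained. Suppose that the finitely many exponential sums $\Psi_i$, and their pairwise differences, have at most $2S$ terms each. Then $f$ is admissible.*

*Proof* At a minimizer, $0$ lies in the convex hull of the $v$-gradients of the active $\Psi_i$, since otherwise there is a descent direction. By Carathéodory's theorem, it lies in the convex hull of an affinely independent subfamily. By (D1) and (D2), every open subset of the box contains an open box with an analytic minimizer $v(y)$ on which one such subfamily serves throughout. Renumber it as $\Psi_0,\ldots,\Psi_s$, and put $F_i=\Psi_i-\Psi_0$.

At the points $(y,v(y))$ we then have

$$
f=\Psi_0,\qquad F_1=\cdots=F_s=0,\qquad\nabla_v\Psi_0=\sum_{i=1}^s\mu_i(y)\nabla_vF_i.
$$

The gradients $\nabla_vF_i$ are linearly independent, so $s\le k$ and the $\mu_i$ are analytic.

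Fix $y^*$ in this box and put $v^*=v(y^*)$. Let $E_0(y)=\Psi_0(y,v^*)$, $E_i(y)=F_i(y,v^*)$ and $\zeta(y)=v^*-v(y)$. Let $I$ be the ideal of analytic germs at $y^*$ generated by the coordinates of $\zeta$. Taylor expansion in $v$ about $v(y)$ gives

$$
E_0\equiv f+\nabla_v\Psi_0\cdot\zeta,\qquad E_i\equiv\nabla_vF_i\cdot\zeta\pmod{I^2}.
$$

Therefore $f-E_0+\sum_{i=1}^s\mu_iE_i\in I^2$.

Moreover, for $i\ge1$ we have $E_i=V_i(y)\cdot\zeta$, where the vectors $V_i$ are analytic and $V_i(y^*)=\nabla_vF_i(y^*,v^*)$. Complete these vectors to a basis by unit vectors. It follows that $I$ is generated by $E_1,\ldots,E_s$ and $k-s$ coordinates of $\zeta$, which we call $G_{s+1},\ldots,G_k$. Hence $f$ has the form (5) at $y^*$. □

**Lemma 3** *Let $f_\epsilon$, $0<\epsilon<1$, be a definable family of admissible functions on an open box, converging pointwise to $f$ as $\epsilon\to0$. Then $f$ is admissible.*

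*Proof* The limit $f$ is definable. Apply (D1) with $\epsilon$ as the last coordinate. Every open subset of the box then contains an open box $U$ such that, for some $\epsilon_0>0$, both $f$ and $f_\epsilon-f$ are analytic on $U\times(0,\epsilon_0)$. After shrinking again, each $y$-derivative of $f_\epsilon-f$ of order at most $L+1$ has constant sign there.

Suppose that a derivative of order less than $L$ tends to zero pointwise on $U$. It is convex or concave in $y_i$, so its $y_i$-derivative lies between a backward and a forward difference quotient of fixed step. Both quotients tend to zero. By induction, all derivatives of $f_\epsilon-f$ of order at most $L$ tend to zero on $U$. The assertion follows because $\mathcal J$ is closed. □

**Lemma 4** *The value function of a program with $k$ auxiliary variables and width at most $S$ is admissible.*

*Proof* By (D1) and (D2), it suffices to work on a box on which some minimizer always satisfies $\|v\|_\infty\le A$, for a constant $A$. Append the constraints $\exp(\pm\Lambda v_i)-\exp(\Lambda A)\le0$, where $\Lambda$ exceeds the $\ell_1$-norm of every exponent vector of $\Phi_0$. The value function $f$ is unchanged. With the enlarged list of constraints, put

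$$
f_\epsilon(y)=\min_{v\in\mathbb R^k}\max\{\Phi_0,\ \Phi_0+\Phi_1/\epsilon,\ \ldots,\ \Phi_0+\Phi_M/\epsilon\},\qquad0<\epsilon<1.
$$

For fixed $y$, the maximum tends to infinity with $\|v\|$, uniformly in $\epsilon$. So the minimum is attained, and $f_\epsilon$ is admissible by Lemma 2.

Since $f_\epsilon(y)\le f(y)$, the minimizers stay bounded as $\epsilon\to0$, and their limit points are feasible. Hence $\liminf f_\epsilon(y)\ge f(y)$. Thus $f_\epsilon\to f$ pointwise, and Lemma 3 applies. □

## 3 Lower bound and its consequences

It remains to show that $H$ is not admissible when $S$ is small. We shall find in the Taylor series of $H$ the form

$$
W(w)=\sum_{j=1}^{p-1}w_j'w_j^{q-1}+w_p^q,\qquad w=(w_1,\ldots,w_p,w_1',\ldots,w_{p-1}')\in\mathbb C^{2p-1}.
$$

The least number of products of forms of lower degree whose sum is a given form is called its *strength* (Ananyan and Hochster 2020). Kumar (2019) used such decompositions to prove lower bounds for algebraic branching programs. In refining his method, Gesmundo et al. (2022, Lemma 16 and the proof of Corollary 17) proved the following.

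**(G)** For $p,q\ge2$, every irreducible subvariety of $\mathbb P^{2p-2}$ of codimension $p-1$ on which $W$ vanishes has degree divisible by $q$.

We need a consequence that is stable under limits.

**Lemma 5** *Let $p\ge2$ and let $q$ be prime. Let $\mathcal C$ be the set of forms $\sum_{i=1}^{p-1}A_iA_i'$ in $w$, where $A_i,A_i'$ are forms, possibly zero, of positive degrees adding up to $q$. Then there is a homogeneous polynomial $R$ of positive degree, in the coefficients of a form of degree $q$, such that $R=0$ on $\mathcal C$ and $R(W)\ne0$.*

*Proof* The set $\mathcal C$ is a constructible cone containing $0$, so its Euclidean closure is a Zariski closed cone. It suffices to show that $W$ is not the limit of a sequence in $\mathcal C$.

Suppose that it is. Passing to a subsequence, we may fix the degrees of the $A_i$. After a small perturbation, the equations $A_1=\cdots=A_{p-1}=0$ define a complete intersection. Each form of the sequence thus vanishes on the support of an effective cycle of codimension $p-1$ and degree $\prod_i\deg A_i$.

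These cycles are points of a projective variety, the Chow variety (Gelfand et al. 1994, Chap. 4). A subsequence therefore converges to a cycle of the same codimension and degree. Each point of its support is a limit of points of the earlier supports, so $W$ vanishes on it. By (G), the prime $q$ divides $\prod_i\deg A_i$. This is impossible, since $1\le\deg A_i<q$. □

The lemma fails for $p=q=4$, by the limit construction of Ballico et al. (2022), so primality cannot be omitted. The quadratic part of (5) will allow us to choose a suitable prime. For $1\le k<p$, put $m=\lceil p/k\rceil\ge2$. By Bertrand's postulate we can fix a prime $q$ with

$$
m\le q\le2m-1.\tag{6}
$$

We take $L=2q$ in the definition of admissibility.

**Lemma 6** *There is a constant $c_0(p)>0$ such that, if $1\le k<p$ and $H$ is admissible on some open box, then $S\ge c_0(p)T^m$.*

*Proof* Since $c_0(p)$ may be decreased, we can assume that $T$ is large in terms of $p$. Put $\tau=\lfloor(T-1)/2\rfloor$ and fix a point $z^*$ of the box. The symbols $C_1,C_2$ denote constants depending only on $p$.

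*Step 1 (a substitution).* Introduce variables $\xi,\eta\in\mathbb C^\tau$ and put $Q=\sum_{l=1}^\tau\xi_l\eta_l$. Consider one numerator or denominator of $H$, and let $\omega$ be a linear form in $w$. Its terms contain $\tau$ disjoint pairs, each consisting of two terms of the same sign. Let $b,b'$ be the values of the $l$th pair at $z^*$, and put $\kappa=bb'/(b+b')$. Then

$$
b\Big(1+\frac{\xi_l}{b}\Big)\Big(1+\frac{\kappa\omega\eta_l}{b}\Big)+b'\Big(1-\frac{\xi_l}{b'}\Big)\Big(1-\frac{\kappa\omega\eta_l}{b'}\Big)=b+b'+\omega\xi_l\eta_l.
$$

Add the logarithms of the factors in parentheses to the corresponding coordinates of $z^*$, and leave the unpaired coordinates fixed. The numerator or denominator changes by exactly $\omega Q$.

Let $n_j^*,d_j^*$ be the values of the $j$th numerator and denominator at $z^*$, and write $w_p'=w_p$. Choose $\omega=-d_j^*w_j$ for the denominator and $\omega=d_j^*w_j'/a_j-n_j^*w_j$ for the numerator. We obtain a substitution of power series

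$$
z=z^*+\varphi(\xi)+\psi(\eta,w).\tag{7}
$$

Here $\varphi$ and $\psi$ have no constant terms, and each monomial of $\psi$ has equal degrees in $\eta$ and in $w$. Under (7),

$$
H=H(z^*)+\sum_{j=1}^p\frac{Qw_j'}{1-Qw_j}.
$$

For a germ $f$ at $z^*$, make the substitution (7), and let $f_{\alpha,\beta}$ be the part of degree $\alpha$ in $\xi$ and degree $\beta$ in $\eta$. It is homogeneous of degree $\beta$ in $w$, and it is a linear function of the Taylor polynomial of $f$ of degree $\alpha+\beta$. In particular,

$$
H_{q,q}=Q^qW(w).\tag{8}
$$

*Step 2 (rank).* The *rank* of a polynomial in $(\xi,\eta,w)$ is the least number of products $A(\xi)A'(\eta,w)$ of which it is the sum. This is the rank of its coefficient matrix, a measure going back to Nisan (1991). It is subadditive and submultiplicative. Counting monomials on either side gives

$$
\operatorname{rk}f_{\alpha,\beta}\le(2p\tau)^{\min(\alpha,\beta)}.\tag{9}
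$$

Under (7), the exponential of a linear form becomes a series in $\xi$ times a series in $(\eta,w)$. Hence every exponential sum $E$ with at most $2S$ terms satisfies

$$
\operatorname{rk}E_{\alpha,\beta}\le2S\quad\text{for all }\alpha,\beta.\tag{10}
$$

*Step 3 (expansion of (5)).* Let $f$ have the form (5) at $z^*$. Then $f_{q,q}$ is the sum of $(E_0)_{q,q}$ and of products of two or three parts whose bidegrees add up to $(q,q)$. The number of summands is bounded in terms of $p$. They are of three kinds.

(a) Products in which some factor has bidegree $(\alpha,\beta)$ with $\alpha\ne\beta$. The numbers $\min(\alpha,\beta)$ of the factors then add up to at most $q-1$. By (9), the rank is at most $(2p\tau)^{q-1}$.

(b) The part $(E_0)_{q,q}$ and the products $(E_i)_{\alpha,\alpha}(B_i)_{q-\alpha,q-\alpha}$ with $\alpha\ge m$. By (9) and (10), the rank is at most $2S(2p\tau)^{q-m}$.

(c) All other products. Each is a multiple of one of the polynomials

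$$
(E_i)_{\alpha,\alpha}\ \ (1\le i\le s),\qquad(G_i)_{\alpha,\alpha}\ \ (s<i\le k),\qquad1\le\alpha\le m-1.\tag{11}
$$

Indeed, the parts with $\alpha=0$ vanish. A product containing $(G_i)_{\alpha,\alpha}(G_{i'})_{\alpha',\alpha'}$ has $\alpha+\alpha'\le q$, so $\min(\alpha,\alpha')\le m-1$ by (6).

Let $\Delta$ be the sum of the summands of kinds (a) and (b). Then

$$
\operatorname{rk}\Delta\le C_1(\tau^{q-1}+S\tau^{q-m}).\tag{12}
$$

The list (11) has $k(m-1)\le p-1$ members, each of degree between $1$ and $q-1$ in $w$. Therefore, for every fixed $(\xi,\eta)$, the form $f_{q,q}-\Delta$ belongs to $\mathcal C$.

*Step 4 (comparison of ranks).* Take $R$ from Lemma 5 and put $D=q\deg R$. This number depends only on $p$ and $q$. Apply $R$ to the coefficients with respect to $w$. By Step 3, $R(f_{q,q}-\Delta)$ is the zero polynomial in $(\xi,\eta)$. Hence

$$
R(f_{q,q})=R(f_{q,q})-R(f_{q,q}-\Delta)=\sum_\mu\Delta_\mu Z_\mu,
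$$

where the $\Delta_\mu$ are the coefficients of $\Delta$ with respect to $w$, and the $Z_\mu$ are polynomials of bidegree $(D-q,D-q)$ in $(\xi,\eta)$. There are at most $(2p)^q$ indices $\mu$. Also $\operatorname{rk}\Delta_\mu\le\operatorname{rk}\Delta$ and $\operatorname{rk}Z_\mu\le\tau^{D-q}$. From (12) we get

$$
\operatorname{rk}R(f_{q,q})\le C_2(\tau^{D-1}+S\tau^{D-m}).\tag{13}
$$

An upper bound on the rank of a matrix is a closed condition. So (13) holds for every germ whose Taylor polynomial lies in $\mathcal J$, and in particular for $H$.

By (8), $R(H_{q,q})=R(W)Q^D$ with $R(W)\ne0$. The coefficient matrix of $Q^D$ is diagonal, with the multinomial coefficients on its diagonal. Its rank is $\binom{\tau+D-1}{D}\ge\tau^D/D!$. Thus (13) gives

$$
S\ge\Big(\frac1{C_2D!}-\frac1\tau\Big)\tau^m,
$$

which proves the lemma. □

We can now give the main result.

**Theorem 2** *For every $p\ge2$ there is a constant $c(p)>0$ with the following property. Let Assumption 1 hold and let $1\le k<p$. Then every reformulation of $h$ with $k$ auxiliary variables, on $X$ or on any open box in $X$, has width at least*

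$$
c(p)\,T^{\lceil p/k\rceil}.
$$

*Consequently, the least size of a reformulation on $X$ with $k$ auxiliary variables lies between $c(p)T^{\lceil p/k\rceil}$ and $6pT^{\lceil p/k\rceil}$.*

*Proof* Let $S$ be twice the width, so that $S\ge2$. By Lemma 1, $H$ has a reformulation on an open box with $k$ auxiliary variables and width at most $S$. By Lemma 4, $H$ is admissible there. Lemma 6 gives the lower bound with $c(p)=c_0(p)/2$. The upper bound is Theorem 1. □

**Corollary 1** *Fix $N\ge1$, $p\ge2$ and a real $\sigma\ge1$. The least $k\ge1$ for which all objectives $h$ have reformulations with $k$ auxiliary variables and size $O(T^\sigma)$, as $T\to\infty$, is $\lceil p/\lfloor\sigma\rfloor\rceil$. In particular, it is $p$ when $\sigma<2$.*

*Proof* Assumption 1 can be satisfied for every $T$. By Theorems 1 and 2, a number $k\le p$ suffices exactly when $\lceil p/k\rceil\le\sigma$, that is, when $k\ge p/\lfloor\sigma\rfloor$. □

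Thus no general transformation with $o(p)$ auxiliary variables has size polynomial in $p$ and $T$.

One might hope to avoid the bound by an approximate program, in which a large penalty coefficient or a large exponent improves the accuracy without adding terms. Under a stronger independence assumption, this also fails.

**Theorem 3** *Let $1\le k<p$, and suppose that the $2pT$ exponent vectors are linearly independent over $\mathbb R$. Then there is an $\epsilon>0$, depending on $h$ and $X$, such that every program with $k$ auxiliary variables whose value function satisfies $|f-h|\le\epsilon$ on $X$ has size at least $c(p)T^{\lceil p/k\rceil}$.*

*Proof* Restrict $y$ to an affine subspace through an interior point of $\ln X$ on which $y\mapsto(\gamma_l\cdot y)_l$ is a bijection onto $\mathbb R^K$. Then $h$ becomes $H$ on an open box, and sizes do not increase.

Suppose that for every $\epsilon\in(0,1)$ there is a program of size less than $c(p)T^m$ and error at most $\epsilon$. Such programs are described by boundedly many real parameters, so by (D2) they can be chosen as a definable family. Let $S$ be twice the largest of their sizes. By Lemmas 4 and 3, $H$ is admissible. But $S<2c(p)T^m=c_0(p)T^m$, contrary to Lemma 6. □

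## 4 Examples

**Example 1** Let $N=1$ and $X=[1,2]$. Let all coefficients equal $1$, and let the exponents be the logarithms of the first $2pT$ primes. Assumption 1 holds by unique factorization. For $p=12$, Theorem 2 gives the following orders.

| Auxiliary variables $k$ | 1 | 2 | 3 | 4–5 | 6–11 |
|---|---|---|---|---|---|
| Order of the least size | $T^{12}$ | $T^6$ | $T^4$ | $T^3$ | $T^2$ |

With $k=12$, size $O(T)$ is possible by Theorem 1. The original problem has one variable, but reformulations of size $o(T^2)$ need 13 variables in all. The transformation of Shen and Yuan uses 25.

**Example 2** Irrational exponents are not the cause of the bound on the size. For all $p\ge2$ and $T\ge1$, there is a sum of $p$ ratios of ordinary $T$-term polynomials in one variable with the following property: for every $1\le k<p$, each reformulation with $k$ auxiliary variables, on any interval, has size at least $c(p)T^{\lceil p/k\rceil}$.

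To see this, let all coefficients equal $1$. Let $\mathcal A\subset\mathbb R^K$ be the set of exponent lists for which a smaller reformulation exists for some $k$ and some interval. Since the sizes are bounded, $\mathcal A$ is definable. By Theorem 2 it misses the dense set of lists that are independent over $\mathbb Q$, so it is nowhere dense by (D1).

Choose a list of distinct positive rationals outside $\mathcal A$. The substitution $x\mapsto x^\rho$ shows that $\mathcal A$ is invariant under multiplication by any $\rho>0$. Clearing denominators gives a list of positive integers outside $\mathcal A$.

**Example 3** Let $N=2pT$ and

$$
h(x)=\sum_{j=1}^p\frac{x^1_{j1}+\cdots+x^1_{jT}}{x^2_{j1}+\cdots+x^2_{jT}},
$$

where the superscripts are indices. The exponent vectors are the unit vectors. Both Theorem 2 and Theorem 3 therefore apply to this sum of linear ratios.

**Example 4** Some assumption on the exponents is necessary. If $N=1$ and all $n_j,d_j$ are ordinary polynomials of degree less than $T$, then the common denominator and its numerator have degree less than $pT$. The construction in Theorem 1 then has size $O(pT)$ with one auxiliary variable.

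## 5 Concluding remarks

For a fixed number $p$ of ratios and rationally independent exponents, we have shown that $k<p$ auxiliary variables require on the order of $T^{\lceil p/k\rceil}$ terms, and that this many suffice. No degree bound, convexity or constraint qualification is imposed on the equivalent problem.

The result concerns programs that reproduce the objective as a function of $x$. It does not bound the running time of algorithms that treat the ratios directly. We have not estimated the constant $c(p)$, so the theorem gives no growth rate when $T$ is fixed and $p$ tends to infinity. That case remains open, as does the extension of Theorem 3 to one original variable.
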